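# No-Limit Hold'em Is PSPACE-Complete, and Small Action Abstractions Can Be No Better Than Folding

Claude

*Autonomous unpublished manuscript*

## Abstract

No-limit poker is usually solved by first selecting a small set of bets, an *action abstraction*. We ask whether this approach, or any efficient approach, can guarantee good play in the full game. We study two-player, four-round no-limit hold'em with the standard raise rules and with decks and hand rankings given explicitly. With an ante of one chip, the value lies in $[-1,1]$. We prove that, for every $\gamma\in(0,1)$, it is PSPACE-complete to tell whether the value is at least $1-\gamma$ or at most $-1+\gamma$. The limit version of the same game is solvable in polynomial time.

We then exhibit games in which a player can win almost a full ante, yet every strategy based on an abstraction with at most $2^{S^c}$ betting sequences loses almost a full ante, as folding does. Here $S$ is the stack size and $c>0$ is a constant. This bound is unconditional and holds however the bet sizes are optimized. Unless PSPACE $=$ BPP, every polynomial-time agent fails equally badly on some game, including agents that search during play.

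## Introduction

Suppose a poker player must decide how much to bet. In a limit game the rules fix the amount. In a no-limit game he may choose it, and the betting tree becomes exponentially large in the stack size (Johanson 2013). Agents therefore keep only a few of the possible bets, in the hope that nearby amounts are almost interchangeable. This paper examines whether that hope can be turned into a guarantee.

As in complexity results for other games, we let the size of the game grow. A *hold'em game* has the following parts.

- For each player, a finite deck from which he draws one private card uniformly.
- Three public cards, the *flop*, *turn*, and *river*, each drawn from an explicitly listed distribution with rational probabilities. All five cards are independent.
- A table giving the rank of each private card on each board. At a showdown the higher rank wins, and equal ranks split the pot.
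- A stack size $S$, written in unary.

Each player antes one chip. There is a betting round before the flop and after each public card, and Player 1 acts first in each. The *level* is the larger of the two players' total contributions. A player may fold, call (or check), or raise the level to at most $S$. A raise to $S$ is *all-in*. Any other raise must increase the level by at least one chip and by at least the previous increase in that round. Bets are whole numbers of chips.

The *value* $v$ is Player 1's equilibrium payoff. A player who never adds a chip to the pot loses at most his ante, so

$$-1\le v\le 1. \tag{1}$$

If bet sizes are fixed, there are $O(S^4)$ betting sequences. The sequence-form linear program (Koller, Megiddo, and von Stengel 1994) then solves the game in polynomial time. Any hardness must therefore come from the choice of bet sizes.

### Contributions and Outline

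Brown and Sandholm (2014), following Hawkin, Holte, and Szafron (2011), treat the bet sizes in a fixed tree as parameters and seek a local optimum. Later work adds actions during solving (Brown and Sandholm 2015), bounds the error of a given discretization or abstraction (Kroer and Sandholm 2015; 2018), or searches during play (Moravčík et al. 2017; Brown and Sandholm 2018). None of these methods is known to give a polynomial-time guarantee in the full game. Empirically, Lisý and Bowling (2017) found that leading abstraction-based agents were more exploitable than folding every hand. They attributed much, but not all, of this to card abstraction.

We prove three results.

- No efficient algorithm can improve on the trivial estimate (1), unless P $=$ PSPACE (Theorem 2).
- In the worst case, no polynomial-time agent guarantees noticeably more than folding does, unless PSPACE $=$ BPP (Theorem 3).
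- The same is true of every action abstraction of size at most $2^{S^c}$, with no complexity assumption (Theorem 4).

These lower bounds also hold if bets are real numbers, or if a raise need not match the previous one. The strategies we construct obey the strictest rules, and we prove their guarantees against opponents who may raise by any amount.

Hardness was known for general succinctly described games (Feigenbaum, Koller, and Shor 1995), for trick-taking games (Bonnet, Jamain, and Saffidine 2013), and for selecting abstractions of stochastic games (Sandholm and Singh 2012). To our knowledge, the complexity of no-limit poker was open. The difficulty is that a reduction controls only the cards. It cannot prevent a player from calling, skipping ahead, or going all-in.

The next section defines an intermediate game, and the section after it embeds that game in hold'em. We then derive the three results. Proofs are in the appendix.

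## Wager Games: An Intermediate Problem

A *wager game* has an odd number $m\ge3$ of stages. At stage $j$ a public symbol $s_j\in\{0,1,2\}$ is chosen, by Player 1 if $j$ is odd and by Player 2 if $j$ is even. The game also has:

- A set of even *echo stages* $e\ge4$, at which Player 2 must choose $s_e=s_{e-1}$.
- A list of $W\ge1$ *wagers* $(d,e,\pi,r)$, where $d$ is even, $e>d$ is odd, and $\pi,r$ map symbols to rationals in $[0,1]$. Player 2 may buy the wager at stage $d$ for the price $\pi(s_d)$. It then pays him the prize $r(s_e)$ at stage $e$. Player 1 does not see purchases.

A *plan* for Player 1 chooses each of his symbols, possibly at random, from the earlier symbols. It is *safe* if

$$\mathbb E[r(s_e)\mid s_1,\dots,s_d]\le\pi(s_d)$$

for every wager, every $s_1,\dots,s_d$ that can arise, and every legal continuation by Player 2.

A plan for Player 2 chooses his symbols and purchases deterministically. Let $P_d$ be the largest total price it can pay at stage $d$. We evaluate it against a Player 1 who may also resign. Let $R$ be the total prize of the purchased wagers, with $R=W$ after a resignation. The plan's *profit* is

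$$\Pi=\mathbb E[R]-\sum_d P_d .$$

## Raise Wars: Embedding a Wager Game in Hold'em

We work backward through the hand. The turn and river let us assign almost any small payoff to a call on the flop. The flop round plays the wager game, with symbols encoded in raise sizes. The first round turns a small advantage on the flop into a full ante.

### Programming the Turn and River

The river is uniform on $\{1,\dots,S\}$. A flop or turn card is *lopsided* with *threshold* $t(a,b)$ if one player, the *favorite*, never loses the showdown and wins it with probability $t(a,b)/S$. Here $a,b$ are the private cards. The other player is the *underdog*.

**Lemma 1.** *Suppose a lopsided card is dealt at level $z$. The favorite has a strategy that earns at least $\min\{z,t(a,b)\}$ for all $a,b$. If $t$ depends only on the underdog's card, the underdog has a strategy that loses at most this amount for all $a,b$. If instead $t$ takes values in $[t^-,t^+]$, he has one that does so when $z\notin(t^-,t^+)$, and otherwise loses at most $t^+-t^-$ more.*

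Differences of such functions are ramps, and sums of ramps are piecewise linear functions. Suppose each player's card determines a *role*, one of which is called the *ace*. We measure levels in units of $U$ chips and call $x=z/U$ the *position*.

**Lemma 2.** *For each pair of roles, let $f(a,b,x)$ be continuous in $x\ge0$, rational at integers, linear between consecutive integers, zero at $0$, and constant beyond an integer $X$. Let $V$ be the sum of the total variations of these functions. Take positive integers $h\ge4V$, $U\ge hV$ divisible by $h$, $M\ge XU$, and $S=5M$. Define*

$$F(a,b,z)=f(a,b,z/U)+\tfrac14(z-M)_+\big(\mathbf 1[a=\text{ace}]-\mathbf 1[b=\text{ace}]\big). \tag{2}$$

*One can construct turn cards and ranks, in time polynomial in $S$ and the description of $f$, with the following property. If the flop round ends at level $z$, Player 1 can secure at least $F-1$, and Player 2 can hold him to $F+1$, simultaneously for all pairs of roles. At $z=S$ the expected payoff is exactly $F$.*

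We will take $f=0$ whenever an ace is involved. An ace then has no advantage after a call at a level up to $M$. Against any other role it is worth $M$ when all-in, so by going all-in at level $z$ it collects $\min\{z,M\}$.

### The Flop

If nobody ever folded on the flop, any raise could be answered by going all-in, and long sequences of raises would be useless. This obstacle is related to the no-trade theorem (Milgrom and Stokey 1982). We overcome it with rare aces that punish large raises. The aces must be paid to wait, so the sequence ends with three large raises that reward them. The remaining roles each enforce one rule. Hiding which rule is being checked is an idea from Papadimitriou and Tsitsiklis (1987).

Fix a wager game and set

$$n=2m+W+10,\qquad C=10m^2+10,\qquad K=2nC,\qquad E=20K,$$

$$\kappa=256n^2,\qquad q=n^3\kappa,\qquad L=2qK,\qquad T=16000L,\qquad \beta=\frac{n^2}{qK}.$$

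**Marks.** For $j\le m$, the *mark* $(j,s)$ is the position $10j^2+4s$. We add stages $m+1$, $m+2$, $m+3$, with the single marks $2C$, $2E$, $5E$. Odd stages and their marks belong to Player 1, and even ones to Player 2.

**Roles.** Each role has a weight, to which its probability will be proportional.

- Each player has an *ace*, of weight $p=q/U$.
- Each player has a *lead*, of weight $g_1=1/40$ for Player 1 and $g_2=1/100$ for Player 2. Thus $2Eg_1=5Eg_2=K$.
- Each player has a *sentry* $d$ for every stage $d\le m+2$ of his opponent.
- Player 2 has a *buyer* for every wager.
- Player 1 has a *checker* $(e,s)$ for every echo stage $e$ and symbol $s$.

Sentries, buyers, and checkers are *minor* roles. They have weight 1, except for each player's last sentry, whose weight is increased until that player's non-ace weights sum to $n$. Each player thus has at most $n$ roles, of total weight $Z=n+p$.

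**Payments.** We say that role $a$ *pays* $\tau(x)$ to an opposing role $b$ if $f$ contains a term $\tau(x)/(w_aw_b)$ in favor of $b$, where $w$ denotes weight. A payment *at the mark* $y$ is multiplied by $\min\{1,(2-|x-y|)_+\}$. Let $\delta_i(x)$ be the distance from $x$ to the set consisting of $0$ and Player $i$'s marks, capped at 1. The function $f$ is the sum of the following terms.

1. *Forfeits.* Player $i$'s lead pays $2L\delta_i(x)$ to the opponent's last sentry. For $x\le5E$, Player 2's lead also pays $L\delta_2(x)$ to Player 1's lead.
2. *Late fees.* Let $d<k$ be stages of the same player, with $d\le m$. At each mark of stage $k$, his lead and each of his sentries of index at most $m$ pay $n\kappa$ to sentry $d$.
3. *Overstay fines.* Let $d<k\le m+2$ be stages of different players, with $d\le m$. At each mark of stage $k$, sentry $d$ pays $n^2\kappa$ to sentry $k$.
4. *Wagers.* The buyer of $(d,e,\pi,r)$ pays $\kappa\pi(s)$ to sentry $d$ at each mark $(d,s)$. Player 1's lead pays $\kappa r(s)$ to that buyer at each mark $(e,s)$.
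5. *Echoes.* For $s'\ne s$, checker $(e,s)$ pays $n\kappa$ to sentry $e-1$ at the mark $(e-1,s')$. Every buyer pays $\kappa$ to that checker at the mark $(e,s')$.

This $f$ does not depend on $U$, and it meets the conditions of Lemma 2 with $X=5E+2$. Given $\gamma$, set $h=\lceil4V\rceil$ and $\varepsilon=1/\lceil(2T+1)/\gamma\rceil$. Let $U$ be the least multiple of $h$, and then $M$ the least integer, such that

$$U\ge\max\{hV,\ q,\ (2T+1)/\varepsilon\},\qquad \beta pM\ge5nEU+400L. \tag{3}$$

Finally, set $S=5M$. All these numbers are polynomially bounded in $m$, $W$, and $1/\gamma$.

---

**Algorithm 1** Playing the flop round from a plan

Player 1 opens by raising to the stage-1 mark chosen by his plan. If Player 2 violates an echo, Player 1 continues with arbitrary symbols. Player 2 treats an opening check, or an opening bet to $x\le10$, as a raise to the mark $(1,0)$.

Let $j$ be the stage following your last raise ($j=1$ initially for Player 2). Suppose the opponent has raised to position $x$.

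**Case A:** $x$ is within distance 1 of a mark of an opponent's stage $k\le m+2$.

- If $k=j$, the raise is *regular*. Record its symbol, if any, and set $k'=k+1$. Otherwise let $k'$ be your first stage after both $k$ and $m$.
- A sentry calls if its index is below $k'$.
- The buyer of $(d,e,\pi,r)$ calls if $k'>m$, if $k=e$, or if $k'=d$ and the plan does not buy the wager.
- Checker $(e,s)$ calls if $k'>m$, if $k=e$, or if $k'=e-1$ and the plan's next symbol is not $s$.
- If $k'=m+3$, the ace goes all-in with probability $1-\beta$. We call this the *closing response*.
- Otherwise, raise to a mark of stage $k'$, chosen by the plan if $k'\le m$.

**Case B:** Case A does not apply and $x\le E$. Minor roles call. The lead raises to your last mark. The ace goes all-in with probability $1/2$ and otherwise acts as the lead does.

**Case C:** Neither case applies. The ace goes all-in, or calls an all-in. Other roles call if the level is at most $M$ and fold otherwise.

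---

These raises are legal. When $k'\le m$, the opponent has increased the position by at most $20j-1$, and the reply increases it by at least $20j+1$. Every other raise at least doubles the level or is all-in.

Suppose that calls on the flop are settled by $F$. The *score* of role $a$ is $\sum_b w_aw_b\,u(a,b)$, where $u(a,b)$ is its owner's expected payoff against role $b$.

**Lemma 3.** *Let the flop round start at a level in $[T,U]$.*

*(a) Suppose Player 1 follows Algorithm 1 with a safe plan. Whatever Player 2 does, his ace scores at most $qK$, his lead at most $-qK$, and each minor role at most $0$.*

*(b) Suppose Player 2 follows Algorithm 1 with any plan. Whatever Player 1 does, his ace scores at most $qK$, his lead at most $-(1-\beta)qK-\kappa\mathbb E[R]$, each sentry $d\le m$ at most $\kappa P_d$, and each other role at most $0$.*

*In (b), $R$ refers to the play between the two leads. Regular raises are read as symbols, and any other action by Player 1 at a stage up to $m$ is read as a resignation.*

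### Amplification Before the Flop

A player who knew his role at the start could fold whenever it was a costly one. We therefore let the flop assign the roles.

Let $Q=200UZ$, and partition $\mathbb Z_Q$ among each player's roles in proportion to their weights. Player $i$'s card consists of a uniform $u_i\in\mathbb Z_Q$ and an independent *flag* $\phi_i\in\{0,1\}$, which equals 1 with probability $\varepsilon$. The flop is of one of four kinds, each with probability $1/4$.

- A *role flop* is a uniform pair $(v_1,v_2)\in\mathbb Z_Q^2$. Player $i$'s role is determined by $u_i+v_i$, and ranks are given by Lemma 2.
- Two flops are lopsided, one in favor of each player. The threshold is $U$ if the underdog is flagged and $S$ otherwise.
- One flop is lopsided in favor of Player 1, with threshold 8.

Each plan now determines a strategy for the whole hand. In the first round, facing level $z$, raise to $2T$ if $z<T$, and call if $T\le z\le U$. If $z>U$, go all-in (or call an all-in) when flagged, and fold otherwise. Afterward, use Algorithm 1 and the strategies of Lemmas 1 and 2.

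Conversely, let $\sigma$ be any strategy of Player 1. Let $\rho$ be the probability that, against the first-round strategy above, the round ends with a call at a level in $[T,U]$. Condition on this event, on a role flop, and on Player 1 being the lead. Reading his actions as in Lemma 3 gives a randomized player $\hat\sigma$ of the wager game. If $\rho=0$, let $\hat\sigma$ resign at once.

**Theorem 1.** *The hold'em game above can be constructed in time polynomial in the size of the wager game and $1/\gamma$.*

*(a) The strategy determined by a safe plan earns Player 1 at least $1-\gamma$.*

*(b) Suppose a plan of Player 2 has profit $\Pi\ge0$ against $\hat\sigma$. Against the strategy determined by that plan, $\sigma$ earns at most*

$$-1+\gamma+4\rho(1-4\Pi). \tag{4}$$

## Limits of Equilibrium Finding and Action Abstraction

Throughout this section, $\gamma\in(0,1)$ is fixed.

### Computing the Value

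We reduce from the truth of quantified 3-CNF formulas, which is PSPACE-complete (Stockmeyer and Meyer 1973). The players first assign the variables. Player 1 then names one literal in each clause, and Player 2 holds a free wager against each false literal.

**Theorem 2.** *It is PSPACE-hard to distinguish hold'em games with $v\ge1-\gamma$ from those with $v\le-1+\gamma$. With whole-chip bets, $v$ can be computed to within $2^{-b}$ in space polynomial in the input size and $b$.*

### Playing the Game

An agent might play well without knowing the value. The next result rules this out too. A *polynomial-time agent* receives the description of the game and its own observations, and chooses its actions in randomized polynomial time. It may precompute, learn, or search within that budget.

**Theorem 3.** *Unless PSPACE $=$ BPP, for every polynomial-time agent playing as Player 1 there is a hold'em game with $v\ge1-\gamma$ in which the agent's worst-case payoff is at most $-1+2\gamma$.*

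### The Size of Action Abstractions

A strategy has *width* at most $N$ if, for every deal and every pure strategy of the opponent, play lies with probability one in some set of $N$ betting sequences.

This covers action abstraction in its usual form. The agent follows one edge of an abstract betting tree for each real action, and its real bets are determined by the abstract path and its observations. Once the deal and the opponent's pure strategy are fixed, the abstract path determines the real betting sequence. The width is therefore at most the number of nodes in the tree. This holds for any bet sizes, even ones that depend on the cards. It also holds for any randomized translation of the opponent's bets, such as that of Ganzfried and Sandholm (2013).

**Theorem 4.** *There are a constant $c>0$ and hold'em games with arbitrarily large $S$, of description size polynomial in $S$, with the following property. The value is at least $1-\gamma$, but every strategy of Player 1 of width at most $2^{S^c}$ has worst-case payoff at most $-1+\gamma$.*

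The full game has $2^{O(S)}$ betting sequences, so the bound is tight up to the exponent $c$.

## Conclusions

We showed that the freedom to choose bet sizes takes hold'em from polynomial time to PSPACE-completeness, with essentially the largest possible approximation gap. In the worst case, even globally optimal bet sizes in a tree of polynomial size guarantee essentially no more than folding.

Our games use separate decks for the two players, a constructed ranking table, and very deep stacks. They do not determine how well abstraction works in 52-card Texas hold'em. They do show that a general guarantee cannot follow from the betting rules and the independence of the cards alone. The complexity of a single no-limit betting round remains open.

## Appendix: Proofs

### Proof of Lemma 1

The favorite goes all-in, or calls an all-in, at his first opportunity. Before seeing the river, the underdog must either fold and lose at least $z$, or reach a showdown at level $S$ and lose $t(a,b)$ in expectation.

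The underdog loses at most $z$ by never adding a chip. He loses at most $t(a,b)$ by always calling, since the level never exceeds $S$. If he knows $t$, he picks the better option. Otherwise he picks the first exactly when $z\le t^-$. ∎

### Proof of Lemma 2

Create two lopsided turn cards, each of probability $1/4$, one in favor of each player. The threshold is $M$ if the underdog is an ace and $S$ otherwise. By Lemma 1, they contribute exactly the second term of (2).

For each pair of roles $(a_0,b_0)$ and each integer $0\le k<XU/h$, let $\Delta$ be the change in $f(a_0,b_0,\cdot)$ between levels $kh$ and $(k+1)h$. If $\Delta>0$, create two cards, each of probability $|\Delta|/h$:

- one in favor of Player 1, with threshold $(k+1)h$;
- one in favor of Player 2, with threshold $kh$ for the pair $(a_0,b_0)$ and $(k+1)h$ for all other pairs.

If $\Delta<0$, exchange the favorites. The terms $\pm\min\{z,t\}$ of these two cards, weighted by their probabilities, sum to

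$$\mathbf 1[(a,b)=(a_0,b_0)]\cdot\frac{\Delta}{h}\min\{h,(z-kh)_+\}.$$

These ramps sum to $f$. The cards have total probability $2V/h\le1/2$. The remaining probability goes to a card on which all showdowns tie, where either player secures 0 by always calling.

At any level, Lemma 1 is inexact for at most one $k$. The resulting error is at most $\sum_{a_0,b_0}|\Delta|\le hV/U\le1$. At $z=S$ there is no error.

It remains to give the ranks. If the threshold depends only on the underdog, he has rank 0 when the river is at most his threshold, and all other ranks are 1. The same rule realizes the lopsided flops. For a card that singles out $(a_0,b_0)$, use this rule with threshold $kh$, except on rivers in $(kh,(k+1)h]$. On those rivers, $a_0$ and $b_0$ have rank 1, the favorite's other roles have rank 2, and the underdog's other roles have rank 0. ∎

### Proof of Lemma 3

Call the player following Algorithm 1 *honest* and the other the *deviator*. Fix the deviator's role, of weight $w$, and a pure strategy for it. Until the last paragraph, also fix the random choices of the honest plan.

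All honest roles that have not yet called, folded, or gone all-in make the same raises. So there is a single *line* of play, which honest roles leave at various points. It ends when the deviator calls a raise, folds, or triggers Case C. We use three facts.

1. Until Case C, the honest lead stays on the line. The honest ace stays with probability 1 until Case B or the closing response, and with probability $1/2$ or $\beta$, respectively, afterward. After either event, only Case C can occur. Honest sentries of index at least $j$ are on the line.
2. Suppose the honest ace goes all-in at position $x\le M/U$, and does so with overall probability $\lambda$. This costs a non-ace deviator at least $\lambda wqx$ in score, whether he folds or calls.
3. Payments 2–5 at a mark always go from the mark's owner to his opponent, and they total at most $n^2\kappa$ for any pair of roles. A role therefore receives at most $q$ from them. It receives at most $2L$ in forfeits, and so at most $3L$ in all.

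**The ace.** A deviating ace gains nothing from the honest ace, which never folds, or from calls at levels up to $M$. It gains only when the other roles fold in Case C. If those roles have total weight $\omega$ and have contributed $yU$ chips, the gain is $q\omega y$. Either $\omega\le n$ and $y\le2C$, or only the lead remains, at its last mark. In both cases $\omega y\le K$.

**Folds and very large raises.** Now let the deviator be a non-ace. If he folds on the line, he loses at least $T$ to the honest lead, and scores at most $3L-g_1g_2T=-L$. If he raises above $M$, he wins at most $5EU$ from each non-ace on the line and loses at least $M$ to the ace if it is still there. By (3) and $w\ge1/100$, he scores at most

$$3L+w(5nEU-\beta pM)\le-L.$$

Since $R\le n$ and $L\ge qK+n\kappa$, a score of $-L$ meets every claimed bound. We assume from now on that neither event occurs.

**Player 2's lead.** This role receives no payments. If it calls at a mark of Player 1, it forfeits $L$ to the honest lead. If it triggers Case B, it forfeits $2L$ to the last sentry. Otherwise it triggers Case C at some $x>E$, with the ace on the line with probability 1. It then loses at least

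$$g_2qx+L\min\{1,(5E-x)_+\}\ge qK.$$

**Player 1's lead.** This role can receive only the forfeit of the honest lead. That is at most $L$, and it is zero once the honest lead has raised to $5E$.

Suppose it calls a raise, or triggers Case B or C, while sentry $m+2$ is on the line. Then $\delta_1=1$ and it forfeits $2L$, so it scores at most $-L$. Otherwise all its raises fall under Case A, up to and including one with $|x-2E|\le1$. There it loses at least

$$(1-\beta)g_1qx+2L|x-2E|\ge(1-\beta)qK$$

to the ace and the last sentry. If its raises through stage $m$ were regular, it also pays $\kappa R$ to the buyers. If not, its first irregular raise has $j\le m$ and $k>j$, and it pays the late fee $n\kappa\ge\kappa R$ to sentry $j$.

**Minor roles.** These have $w\ge1$. If Case C occurs, the ace takes at least $qE/2=5L$, either then or in the preceding closing response. This exceeds all receipts.

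If Case C does not occur, the honest lead is called at one of its own marks, so the deviator receives no forfeit. Case B or the closing response then costs him at least $10q/2$, which again exceeds all receipts.

In the remaining case, all his raises fall under Case A, and he finally calls at an honest mark of stage $k'\le m+2$. By fact 3, he can receive payments only at this final call. Note that if $k'\le m$, all his raises were regular.

*Sentry $d$.* Honest roles that would owe an overstay fine or an echo payment to a sentry at this mark have left the line. If $d=k'\le m$, a sentry of Player 1 collects at most $\kappa P_d$ in prices. The only other receipts are late fees, which require $d<k'$ and $d\le m$. In that case, let $k$ be the stage of the deviator's last raise. By parity, $k\ne d$.

- If $k>d$, he paid $n^2\kappa$ to sentry $k$. This covers the at most $n$ late fees he receives.
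- If $k<d$, then $k'\ne k+1$, so the raise was irregular, with $j<k\le m$. He paid $n\kappa$ to sentry $j$. Since $k'>m$, the lead is the only role on the line that owes a late fee, so he receives only $n\kappa$.

*Checker $(e,s)$.* It receives at most $n\kappa$, and only at a mark $(e,s')$ with $s'\ne s$. The honest plan obeys echoes, so the checker's own previous symbol was $s'$. It therefore paid $n\kappa$ to sentry $e-1$.

*The buyer of $(d,e,\pi,r)$.* Set aside the price, which none of the bounds above has counted. A regular raise that violates an echo costs the buyer $\kappa$, paid to a checker. So the rest of its score is at most $\kappa r(s_e)$ if it reaches stage $e$ by regular raises that obey every echo, and at most 0 otherwise. Whenever it plays regularly through stage $d$, it also pays the price $\kappa\pi(s_d)$. Now average over the honest plan, conditioning on a legal $s_1,\dots,s_d$. Since $r\ge0$, replacing any later departure by a legal continuation can only increase our bound. By safety, the expected score is at most 0. ∎

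### Proof of Theorem 1

The decks, boards, and stack have polynomial size, and hence so does the rank table.

At any level $z\ge8$, Lemma 1 shows that the three lopsided flops together contribute

$$2+\tfrac14(z-U)_+(\phi_1-\phi_2) \tag{5}$$

to Player 1's payoff. At $z=S$ the role flops contribute 0. Indeed, the two aces are equally likely, and the only payments at that level are the two forfeits of $2L$, which cancel.

Consider the deviator's options in the first round. If he folds without raising above $U$, he earns at most $-1$. Suppose he raises above $U$. He wins at most $2T$ from an unflagged opponent. If he is himself unflagged, he loses at least $U$ to a flagged opponent, because $(S-U)/4-2\ge U$. His payoff is then at most $2T-\varepsilon U\le-1$. If he is flagged, it is at most $2T$.

Otherwise the round ends with a call at a level in $[T,U]$. Let this event have probability $\rho$, and let his conditional payoff be $Y$. His total payoff is at most

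$$-1+\varepsilon(2T+1)+\rho(Y+1)\le-1+\gamma+\rho(Y+1). \tag{6}$$

On a role flop, the deviator's role has distribution $w/Z$, independently of his card and the first round. Given everything he has seen, the honest role also has distribution $w/Z$, because honest first-round play ignores $u_i$. His expected payoff on role flops is therefore at most the sum of the bounds in Lemma 3, divided by $Z^2$, plus the one-chip error of Lemma 2.

In (a) the bounds sum to 0. With (5), this gives $Y\le\frac14-2<-1$, and (6) proves the claim.

In (b) they sum to $\beta qK-\kappa\Pi=n^2-\kappa\Pi$. Since $n\le Z\le2n$ and $\Pi\ge0$,

$$Y\le\tfrac14(1-64\Pi+1)+2\le3-16\Pi.$$

Substituting into (6) gives (4). ∎

### Proof of Theorem 2

**Hardness.** Let $\Phi$ be a quantified 3-CNF formula with variables $y_1,\dots,y_\nu$ and $\mu$ clauses. Take $m=2(\nu+\mu)+1$. Variable $y_t$ is true if $s_{2t+2}\ne0$. Stage $2t+2$ is an echo stage exactly when $y_t$ is existential, so Player 1 controls the existential variables.

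At stage $2(\nu+c)+1$, Player 1's symbol names one of the three literals of clause $c$. Each of these literals has a wager, offered at the stage $2t+2$ of its variable. The price is 0 if the literal is false and 1 if it is true. The prize is 1 if Player 1 names the literal and 0 otherwise.

If $\Phi$ is true, Player 1 can assign his variables so as to satisfy every clause, and then name only true literals. This plan is safe, so $v\ge1-\gamma$.

If $\Phi$ is false, Player 2 can falsify some clause and buy exactly the free wagers. Every $P_d$ is then 0, and $R\ge1$ in every play. So $\Pi\ge1$ against every $\hat\sigma$, and $v\le-1+\gamma$.

**Membership.** We use the standard recursion on public states (see, e.g., Brown et al. 2020). For a public history $H$ and vectors $\xi,\zeta$ with entries in $[0,1]$, let $V_H(\xi,\zeta)$ be the value of the game from $H$ when the payoff with private cards $(a,b)$ is multiplied by $\xi_a\zeta_b$. If Player 1 acts at $H$, then

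$$V_H(\xi,\zeta)=\max_{\xi^\alpha\ge0,\ \sum_\alpha\xi^\alpha=\xi}\ \sum_\alpha V_{H\alpha}(\xi^\alpha,\zeta).$$

This holds because his strategy consists of a split of $\xi$ among the actions $\alpha$ and a continuation for each, and Player 2 responds to each action separately. By the minimax theorem, the symmetric formula holds when Player 2 acts. Chance nodes take averages, and leaves are explicit bilinear forms. The value $v$ is obtained at the root with all entries equal to 1.

Each $V_H$ is $S$-Lipschitz in each argument in the maximum norm. A split of a vector on the grid of multiples of $2^{-B}$ can be rounded to a split on that grid, moving each entry by at most $2^{-B}$. Restricting all splits to the grid, and rounding the arithmetic, therefore adds error $O(S2^{-B})$ per edge of the public tree. That tree has depth $O(S)$ and polynomial branching, so a polynomial $B$ gives total error at most $2^{-b}$. Depth-first evaluation uses polynomial space. ∎

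### Proof of Theorem 3

Suppose an agent $\sigma$ guarantees more than $-1+2\gamma$ whenever $v\ge1-\gamma$. Run it on the game built from a true formula. Let Player 2 choose the universal variables by any deterministic rule and buy the free wagers. Then $\Pi=\mathbb E[R]\ge0$, and (4) forces $\rho>\gamma/4$ and $\Pi<1/4$. Resigning or falsifying a clause gives $R\ge1$. So $\hat\sigma$ satisfies all clauses with probability above $3/4$ against every deterministic universal player, and hence against every randomized one.

We can run $\hat\sigma$ efficiently. Repeat the first round until it ends with a call at a level in $[T,U]$. With probability $0.99$, this takes $O(1/\gamma)$ attempts, and we allow only that many. Then draw a role flop uniformly among those that make Player 1 the lead.

Given any $\Phi$, write its negation as a quantified 3-CNF formula $\Phi'$. It has the same variables in the same order with the quantifiers reversed, followed by auxiliary existential variables. Run independent copies of $\hat\sigma$ on $\Phi$ and $\Phi'$, giving each copy's existential choices to the other as universal choices. A copy that fails to start, or resigns, chooses false thereafter. Accept if the resulting assignment satisfies the clauses of $\Phi$.

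The copy whose formula is true prevails with probability at least $0.99\cdot3/4>2/3$. Hence PSPACE $=$ BPP. ∎

### Proof of Theorem 4

Take $m=2\ell+1$ with $\ell\ge2$, and no echo stages. For each even $d$ and each symbol $s$, offer a wager at stage $d$ with price $1/3$ and prize $\mathbf 1[s_{d+1}=s]$. Choosing symbols uniformly and independently is a safe plan, so $v\ge1-\gamma$.

Let $\sigma$ have width at most $N$, and let Player 2 always choose the symbol 0. His first-round play and his lead's play on the flop are then deterministic, and do not depend on his purchases. Let $\mathcal P$ be the set of symbol sequences that $\hat\sigma$ completes with positive probability. There are polynomially many deals, so $|\mathcal P|\le N\ell^{O(1)}$. Since $\ell\le S\le\ell^{O(1)}$, there is a $c>0$ such that $N\le2^{S^c}$ implies $|\mathcal P|\le2^{\ell/2}$ for all large $\ell$.

Player 2 now uses the halving algorithm (Littlestone 1988). At each even stage he buys one wager, on the most common next symbol among the members of $\mathcal P$ that agree with play so far. Each wrong prediction at least halves the number of such members. He therefore makes at most $\ell/2$ mistakes in any completed play.

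Thus $R\ge\ell/2$ with probability one, including after a resignation. His total price is $\ell/3$, so $\Pi\ge\ell/6\ge1/4$. By (4), $\sigma$ earns at most $-1+\gamma$. ∎
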